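# Constant-Round Energy Minimization in Multi-hop Wireless Networks with Given Routes

Claude

*Autonomous unpublished manuscript*

***Abstract*—We ask how many rounds of message exchange a multi-hop wireless network needs to find a near-minimum-power schedule for given link loads. We show that the answer is independent of the network size, the node degrees, the loads and the channel gains. The result holds for arbitrary convex superlinear power-rate functions, including the exact Shannon function and peak-rate limits. Under node-exclusive interference on any topology, and under geometric interference of polynomial growth, a constant-round randomized protocol uses no more power than the centralized optimum needs for $1+\varepsilon$ times the load. For an arbitrary conflict graph of interference degree $K$, the load factor is $(1+\varepsilon)K$ and the number of rounds depends only on $K$ and $\varepsilon$. We count rounds and do not limit message length or local computation. For quadratic power functions, our dependence on $K$ is optimal within a factor of about four. We also prove that logarithmically many rounds become necessary if the protocol must choose the routes.**

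***Index Terms*—Energy Minimization, Link Scheduling, Power Control, Duality, Local Algorithms.**

## I. Introduction

A wireless link saves energy by transmitting slowly, but a slow link occupies time that its neighbors could have used. Minimizing the power of a multi-hop network therefore means dividing time among interfering links. The best division depends on every load and channel gain in the network. Since these quantities change, it matters how quickly the network can find a good division.

Cruz and Santhanam [2] and Neely [3] gave optimal algorithms that solve a global scheduling problem. For node-exclusive interference, Bhatia and Kodialam [4] gave a centralized 3-approximation. Lin, Lin and Shroff [1] then gave a distributed $(2+\varepsilon)$-approximation for joint routing, power control and scheduling. Both ratios rest on a second-order approximation of the power-rate function. The protocol of [1] computes a maximal matching in every slot, in $O(\log|E|)$ expected rounds, where $E$ is the set of links. Its error bound is the stepsize times a quantity of order at least $|E|^2$. General interference models were left open in [1].

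Some dependence on the network might seem unavoidable. Dual methods lead to maximum-weight scheduling, and any constant-factor approximation of a maximum matching needs $\Omega(\log\Delta/\log\log\Delta)$ rounds on graphs of degree $\Delta$ [5].

In this paper we show that, once routes are given, energy minimization escapes this barrier. Let $P^*(\vec f)$ be the minimum power for link loads $\vec f$. Starting with no stored state, our protocols carry $\vec f$ with power at most $P^*((1+\varepsilon)\kappa\vec f)/\kappa$ whenever this quantity is finite:

| Interference model | $\kappa$ | Total number of rounds |
|---|---|---|
| Node-exclusive, any topology | $1$ | $(1/\varepsilon)^{O(\log(1/\varepsilon))}$ |
| Fixed polynomial growth | $1$ | $O(\varepsilon^{-1}\log(1/\varepsilon))$ |
| Interference degree at most $K$ | $K$ | $O(K^2\varepsilon^{-5}\log 2K)$ |

Several lines of work are related.

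Maximal scheduling attains a $1/K$ fraction of the capacity region [6]. Augmentation [7] and adaptive CSMA [8] approach full capacity with small overhead per slot, but they improve a stored state over many slots. Our bounds count the entire computation.

In the second-order model, our objective is an $\alpha$-fair objective with $\alpha=2$. The distributed solvers of [9], [10] for such objectives take a number of iterations polylogarithmic in the problem size, and they return fractional allocations rather than schedules. Network decomposition handles distance-bounded convex programs [11] and fractional coloring [12] in a logarithmic number of rounds.

The closest result that we know of is by Khoury, Purohit, Schild and Wang [13]. They find a nearly maximum matching of a *regular* graph in a number of rounds depending only on $\varepsilon$. We must handle arbitrary graphs and costs, and must guarantee service to every individual link.

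The contributions of this paper are as follows.

- We show that each neighborhood can compute its own price scale, and that these scales can be charged to the optimal power. This removes all global parameters from the dual iteration.
- We convert the resulting time fractions into conflict-free schedules in a constant number of rounds. Under node-exclusive interference, every link keeps all but an arbitrarily small part of its time fraction, even on non-bipartite graphs.
- We prove three lower bounds. They show that $\Omega(1/\varepsilon)$ rounds are needed, that a loss linear in $K$ cannot be avoided in general, and that the theorem cannot be extended to routing.

Section II gives the model. Section III develops the optimization method, and Section IV the scheduling components. Section V states the main theorem and Section VI the lower bounds. Section VII concludes.

## II. Problem Formulation

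Interference is described by a finite *conflict graph* $H$ on the link set $E$. The links active in a slot must form an independent set of $H$. Let $N[e]$ consist of $e$ and the links that conflict with it. For $X\subseteq E$, let $\operatorname{ind}(X)$ be the size of a largest independent subset of $X$, and write $x(X)=\sum_{e\in X}x_e$. We consider three models.

**(a) Node-exclusive.** Links are distinct ordered pairs of nodes, and two links conflict if they share a node. Here we set $K=2$.

**(b) Polynomial growth.** There are fixed integers $A,\beta$ such that every ball $X$ of radius $r\ge1$ in $H$ has $\operatorname{ind}(X)\le Ar^\beta$. Here we set $K=A$.

**(c) Interference degree at most $K$.** We assume only that $\operatorname{ind}(N[e])\le K$ for all $e$. This condition also holds in (a) and (b).

Model (b) contains the planar bi-directional equal-power model, at any node density. In that model links have length at most 1, and they conflict when they have endpoints within distance 1. A disk-packing argument gives $\operatorname{ind}(X)\le49r^2$.

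The routes determine a load $f_e>0$ on each link. Transmitting at rate $R$ costs power $h_e(R)\in[0,\infty]$. We assume that $h_e$ is convex, nondecreasing and lower semicontinuous, that $h_e(0)=0$, and that $h_e(R)/R\to\infty$. A peak rate is modeled by setting $h_e=\infty$ above it.

Let $\Lambda$ be the convex hull of the indicator vectors of independent sets. By convexity, a link should use a single rate whenever it is active [1], [4]. The minimum long-run power is therefore

$$P^*(\vec f)=\min_{\vec t\in\Lambda}\ \sum_{e}t_e\,h_e(f_e/t_e),\tag{1}$$

where a term with $t_e=0$ is infinite. Every $\vec t\in\Lambda$ satisfies $t(N[e])\le K$.

An *$r$-round protocol* works as follows. Each link initially knows its identifier, its end nodes, $f_e$, $h_e$, the identifiers of its conflicting links, and the constants of the model. It has private random bits. In each round it exchanges messages with its conflicting links. As in [5], message length and local computation are not restricted.

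After $r$ rounds, each link outputs a deterministic rate $R_e$ and a random set of slots in a frame of fixed length. Conflicting links must never hold the same slot. Let $p_e$ be the expected fraction of the frame that $e$ holds. The protocol *supports* $\vec f$ if $p_eR_e\ge f_e$ for every $e$. Frames are drawn independently, and a link transmits only when it has data. The power of the protocol is thus

$$P=\sum_e (f_e/R_e)\,h_e(R_e).\tag{2}$$

## III. Solution Methodology

### A. Reduction to Time Fractions

Fix $0<\varepsilon\le1/2$. Let $\kappa=1$ in models (a) and (b), and $\kappa=K$ in model (c). Put

$$k=\lceil30/\varepsilon\rceil,\qquad \delta=1/k,\qquad \gamma=(1+\varepsilon)\kappa .$$

Define $g_e(s)=s\,h_e(\gamma f_e/s)$ on $[0,1]$, with $g_e(0)=\infty$. This function is nonnegative, nonincreasing, convex and lower semicontinuous. Let $G(\vec t)=\sum_eg_e(t_e)$, and let $\vec t^{\,*}$ minimize $G$ over $\Lambda$. We assume throughout that $G^*=G(\vec t^{\,*})=P^*(\gamma\vec f)$ is finite.

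Our goal is a deterministic vector $\vec t$ and a random schedule such that

$$G(\vec t)\le(1+5\delta)G^*,\qquad p_e\ge(1-11\delta)\,t_e/\kappa\quad\text{for all }e.\tag{3}$$

### B. Local Price Scales

Suppose that link $e$ is restricted to time fractions in $[0,u_e]$, where $g_e(u_e)<\infty$. Its *demand* $d_e(\theta)$ at price $\theta\ge0$ is the least minimizer of $g_e(s)+\theta s$ on $[0,u_e]$. The demand is positive and nonincreasing in $\theta$. By lower semicontinuity of $g_e$, it is also right-continuous. Convexity gives

$$g_e(s)-g_e(s')\le\theta\,(s'-s)\qquad\text{if } d_e(\theta)\le s\le s'\le u_e.\tag{4}$$

For $C\subseteq E$, define the *clearing price*

$$\pi(C,B)=\min\Big\{\theta\ge0:\ \sum_{e\in C}d_e(\theta)\le B\Big\}.$$

*Lemma 1:* Suppose that $0\le\vec y\le\vec u$, $G(\vec y)<\infty$ and $y(C)\le b<B$. Then $\pi(C,B)$ exists, and

$$(B-b)\,\pi(C,B)\le\sum_{e\in C}g_e(y_e).$$

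*Proof:* Since $g_e\ge0$, we have $\theta d_e(\theta)\le g_e(y_e)+\theta y_e$. If the total demand of $C$ at price $\theta$ exceeds $B$, summing over $C$ gives $\theta(B-b)\le\sum_{e\in C}g_e(y_e)$. So every price above the stated bound qualifies. The minimum is attained by right-continuity. ∎

Thus a neighborhood can have a high clearing price only if the optimum spends much power there. Our first use of this fact is to reduce an arbitrarily crowded neighborhood to bounded total demand.

Let $M=K(k+1)$. Using demands on $[0,1]$, each link computes

$$\nu_e=\pi(N[e],M),\qquad u_e=d_e(\nu_e).$$

We call $u_e$ its *cap*. Computing the caps takes one round.

*Lemma 2:* Every $X\subseteq E$ satisfies $u(X)\le M\operatorname{ind}(X)$. Moreover, the vector with entries $t^\circ_e=\min(t_e^*,u_e)$ lies in $\Lambda$, and $G^\circ:=G(\vec t^{\,\circ})\le(1+\delta)G^*$.

*Proof:* Choose $e\in X$ with least $\nu_e$. Each $l\in X\cap N[e]$ has $u_l\le d_l(\nu_e)$, so $u(X\cap N[e])\le M$. Delete $N[e]$ from $X$ and repeat. The chosen links are independent, which proves the first claim.

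The set $\Lambda$ is closed under decreasing coordinates, so it contains $\vec t^{\,\circ}$. Lemma 1 gives $\nu_e\le(\delta/K)\sum_{l\in N[e]}g_l(t_l^*)$. By (4),

$$G^\circ-G^*\le\sum_e\nu_et_e^*\le\frac{\delta}{K}\sum_l g_l(t_l^*)\,t^*(N[l])\le\delta G^*.\qquad∎$$

From now on, all demands and clearing prices refer to the intervals $[0,u_e]$.

### C. Distributed Price Iteration

Let $W=2M$. Consider an indexed family of nonempty link sets $C$, with bounds $b_C>0$ and weights $\omega_C>0$, such that

$$t^\circ(C)\le b_C,\qquad u(C)\le Wb_C,\qquad\sum_{C\ni e}\omega_C\le1\ \text{ for all }e.\tag{5}$$

Choose an integer $\lambda\ge k$, and put $\alpha=\delta/W^2$ and $T=\lambda k^2W^2$. The following algorithm is a multiplicative-weights method [14] in which each constraint starts at its own scale.

**Local Price Algorithm**

Set $\pi_C=\pi(C,(1+\delta)b_C)$ and $\mu_C(0)=\omega_C\pi_C$. For $m=0,\dots,T-1$:

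1. Each link sets $t_e(m)=d_e\big(\sum_{C\ni e}\mu_C(m)\big)$.
2. Each constraint sets
$$z_C(m)=\frac{1}{b_C}\sum_{e\in C}t_e(m)-(1+\delta),\qquad \mu_C(m+1)=\mu_C(m)\,\big(1+\alpha z_C(m)\big).$$

The output is $\bar t_e=\frac1T\sum_m t_e(m)$.

Call $C$ *overloaded* if $\bar t(C)>(1+3\delta)b_C$.

*Lemma 3:* Under (5):

1. $G(\bar t)\le(1+\delta)G^\circ$.
2. Every overloaded $C$ has $\omega_C\le2\exp(-\lambda)$.
3. $\sum_{C\text{ overloaded}}\omega_Cb_C\pi_C\le2k\lambda\exp(-\lambda)\,G^\circ$.

The proof is in Appendix A.

## IV. The Scheduling Components

### A. Node-Exclusive Interference

We build the frame by edge-coloring a multigraph, with one color per slot. The main step is to confine the uncolored edges to small components.

*Lemma 4:* Let $N\ge k$. Suppose that a loopless multigraph of maximum degree at most $(1-\delta)N$ has a proper partial edge-coloring with $N$ colors. In $N^{O(\log k)}$ rounds, one can discard some edges and change the coloring so that:

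1. the coloring is proper, and every initially colored edge is still colored or has been discarded;
2. each component of the remaining uncolored edges has at most $k$ nodes;
3. each edge is discarded with probability at most $\delta^2$.

The proof is in Appendix B. It builds on the fact that a large uncolored component permits progress by exchanging colors along alternating paths. This fact underlies the centralized algorithm of Sanders and Steurer [15]. Cutting long alternating paths is also a known device in distributed coloring [16].

*Proposition 5:* In model (a), (3) can be achieved in $k^{O(\log k)}$ rounds.

*Proof:* We use Edmonds' theorem [17]. A nonnegative vector on the edges of a multigraph is a convex combination of matchings if and only if each node has weight at most 1 and each odd node set $S$ spans weight at most $(|S|-1)/2$.

*Step 1: time fractions.* Call $e$ *heavy* if $u_e>\delta^3$, and *light* otherwise. By Lemma 2, the links at a node have total cap at most $M$. So at most $\Delta_0=Mk^3$ of them are heavy. We use two kinds of constraints:

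- for each node, the set of its links, with bound 1;
- for each odd set $S$ with $3\le|S|\le k$ that is connected by heavy links, the set of heavy links inside $S$, with bound $(|S|-1)/2$.

The first two conditions of (5) hold, since $\vec t^{\,\circ}\in\Lambda$ and the links inside $S$ have total cap at most $|S|M/2$.

Each such $S$ is the node set of a walk of $2k$ heavy links, starting from any chosen node of $S$. A link therefore lies in at most $2+\Delta_0^{2k}$ constraints. Take $\omega_C=1/(2+\Delta_0^{2k})$, and take $\lambda=O(k\log k)$ so that $2\exp(-\lambda)<\omega_C$. By Lemma 3, no constraint is overloaded. Each iteration takes $O(k)$ rounds.

Put $\vec x=\bar t/(1+3\delta)$. For every set $U$ of at most $k$ nodes, the restriction of $\vec x$ to the heavy links inside $U$ is a convex combination of matchings. To check Edmonds' condition for an odd $S\subseteq U$, split $S$ into its components under heavy links. An even component $S'$ spans weight at most $|S'|/2$, by the node constraints. An odd component spans at most $(|S'|-1)/2$, and at least one component is odd.

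*Step 2: one batch.* Independently round each $k^3x_e$ to an adjacent integer, preserving its mean, and create that many copies of $e$. Let $D=k^3+2k^2$. At every node with more than $D$ copies, delete all the copies. Call the remaining multigraph the *batch*.

Condition on the rounding at $e$. The number of copies at either end of $e$ then has mean at most $k^3+1$ and variance at most $k^3$. By Chebyshev's inequality, it exceeds $D$ with probability at most $\delta$. So the batch contains at least $(1-2\delta)k^3x_e$ copies of $e$ in expectation.

The part of the batch inside any set $U$ of at most $k$ nodes is $D$-edge-colorable. Indeed, $U$ spans fewer than $k^2$ links. By Carathéodory's theorem, the heavy part of $\vec x$ on $U$ is a convex combination of at most $k^2$ matchings, with coefficients $c_i$. Using the $i$th matching $\lceil k^3c_i\rceil$ times colors all heavy copies with at most $k^3+k^2$ colors. Each light link has at most one copy, which gets a color of its own.

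*Step 3: coloring $k$ batches.* Let $Q=k^3+4k^2$, so that $D\le(1-\delta)Q$. We insert $k$ identical batches, one per stage. The invariant is that, before stage $j$, all undiscarded edges of the first $j-1$ batches are properly colored from a palette of $jQ$ colors.

In stage $j$, add the next batch uncolored. The maximum degree is at most $jD\le(1-\delta)jQ$, so Lemma 4 applies with $N=jQ$. The edges that it leaves uncolored all belong to the new batch, and they form node-disjoint components of at most $k$ nodes. By Step 2, all these components can color themselves from one set of $Q$ new colors, in $O(k)$ rounds. This restores the invariant.

The final $(k+1)Q$ colors are the slots of the frame. Given the batch, each copy is discarded with probability at most $k\delta^2=\delta$. Hence

$$p_e\ge\frac{k(1-\delta)(1-2\delta)k^3x_e}{(k+1)Q}\ge(1-8\delta)x_e\ge(1-11\delta)\bar t_e .$$

Also $G(\bar t)\le(1+\delta)^2G^*$, so $\vec t=\bar t$ satisfies (3). Since $N\le2k^4$ in every stage, the round bound follows. ∎

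### B. Interference of Polynomial Growth

Here we solve the problem inside random clusters and average the results, following [11], [18]. Such clusters normally have radius logarithmic in the network size. Sampling their centers in proportion to the caps makes the radius constant.

*Proposition 6:* In model (b), (3) can be achieved in $O(k\log k)$ rounds, with a frame of one slot.

*Proof:* Call $e$ *quiet* if $u(N[e])\le\delta/K$. The quiet links in any $N[l]$ have total cap at most $\delta$. This is because a maximal independent subset of them has at most $K$ members, whose neighborhoods cover them all.

Each quiet link $e$ *bids* independently with probability $u_e$. It is active if it bids and no conflicting link does. For such a link we set $t_e=u_e$. Then $p_e\ge(1-\delta)t_e$ and $g_e(t_e)\le g_e(t_e^\circ)$.

To cluster the other links, choose an integer $\rho=O(k\log k)$ with $\rho\ge k$ and

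$$MA(\rho+1)^\beta(1-\delta)^{\rho-k}\le\delta^2/K.\tag{6}$$

For each link $c$ and each integer $0\le r\le\rho$, draw an independent exponential clock of rate $u_c(1-\delta)^r$. The pair $(c,r)$ *reaches* $e$ if $\operatorname{dist}_H(c,e)\le r+1$. It *covers* $e$ if $\operatorname{dist}_H(c,e)\le r$. A non-quiet link finds the earliest pair that reaches it, and joins that pair's cluster if the pair covers it. Two conflicting clustered links lie in the same cluster, since the pair chosen by each reaches the other.

We claim that a non-quiet link $e$ is clustered with probability $q_e\ge1-3\delta$. The failure probability is the total rate of pairs that reach $e$ without covering it, divided by the total rate of pairs that reach $e$. Each $c$ has at most one pair $(c,r)$ of the first kind. There are two cases.

- If $r\le\rho-k$, then the pairs $(c,r),\dots,(c,r+k)$ all reach $e$, and their total rate is at least $k/2$ times that of $(c,r)$. Pairs of this type contribute at most $2\delta$ in all.
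- The pairs with $r>\rho-k$ have total rate at most $\delta^2/K$, by Lemma 2 and (6). The denominator is at least $u(N[e])>\delta/K$. They contribute at most $\delta$.

This proves the claim.

Each cluster $X$ computes a minimizer $\vec t^{\,X}$ of $\sum_{e\in X}g_e$ over the vectors of $\Lambda$ supported on $X$. It then draws an independent set with these marginals. A drawn link is active unless a conflicting quiet link bids. The resulting set of active links is independent.

For non-quiet $e$, let $t_e$ be the expectation of $t^X_e$ given that $e$ is clustered. This number is determined by the data within distance $O(\rho)$, so $e$ can compute it. We have $p_e\ge(1-\delta)q_et_e\ge(1-4\delta)t_e$. The restriction of $\vec t^{\,\circ}$ is a candidate in every cluster. Jensen's inequality therefore gives

$$(1-3\delta)\sum_{e\text{ non-quiet}}g_e(t_e)\le\mathbb E\sum_X\sum_{e\in X}g_e(t^X_e)\le\sum_{e\text{ non-quiet}}g_e(t^\circ_e).$$

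Thus $G(\vec t)\le G^\circ/(1-3\delta)\le(1+5\delta)G^*$. ∎

### C. General Conflict Graphs

In model (c), a link may belong to arbitrarily many neighborhood constraints, and some of them may remain overloaded. We protect the affected links by giving them priority over the least valuable time of their neighbors.

*Proposition 7:* In model (c), (3) can be achieved in $O(K^2k^4(k+\log K))$ rounds, with a frame of one slot.

*Proof:* For each link $e$, use the constraint $N[e]$ with bound $K$ and weight $u_e/(KM)$. Write $\pi_e$ for its clearing price. Lemma 2 gives $u(N[e])\le KM$, and (5) follows. Let $Z$ be the set of links whose constraints are overloaded. By Lemma 3, a choice $\lambda=O(k+\log K)$ ensures that

$$\sum_{e\in Z}u_e\pi_e\le\frac{\delta^3}{KM}\,G^\circ.\tag{7}$$

*Trimming.* For each link $l$, define

$$y_l(s)=\sum\{u_e:\ e\in Z\cap N[l],\ d_l(\pi_e)<s\}.$$

This function is nondecreasing and left-continuous, and $y_l(0)=0$. Let $t_l$ be the largest $s\in[0,\bar t_l]$ with $y_l(s)\le\delta^2$.

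Suppose that $t_l<\bar t_l$. Then the links $e\in Z\cap N[l]$ with $d_l(\pi_e)\le t_l$ have total cap above $\delta^2$. For each of them, (4) gives $g_l(t_l)-g_l(\bar t_l)\le\pi_eu_l$. Averaging these inequalities with weights $u_e$, we obtain

$$g_l(t_l)-g_l(\bar t_l)\le\frac{u_l}{\delta^2}\sum_{e\in Z\cap N[l]}u_e\pi_e .$$

Sum over $l$, and use $u(N[e])\le KM$ and (7). This gives $G(\vec t)\le G(\bar t)+\delta G^\circ\le(1+5\delta)G^*$.

*Contention.* Each link $e$ draws an independent unit-intensity Poisson process on $(0,t_e]\times[0,k]$. Call the two coordinates *height* and *time*. A point of $e$ *overrides* another point, of height $s$ and belonging to $l\in N[e]$, if $e\in Z$ and $s>d_l(\pi_e)$. A point of $e$ *wins* if no point overrides it and it overrides every earlier point of the links in $N[e]$. A link is active if it has a winning point.

Two points on conflicting links, or on the same link, cannot both win, because the later one would override the earlier one. So the schedule is conflict-free, and $p_e$ is the expected number of winning points of $e$.

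Put $B=(1+3\delta)K$, and consider a point of $e$ at $(s,\tau)$. It wins if two regions contain no other point.

- The points that would override it occupy area at most $k\,y_e(s)\le\delta$.
- The earlier points that it would not override occupy area at most $B\tau$. For $e\notin Z$, this follows from $\bar t(N[e])\le B$. For $e\in Z$, it follows from $\sum_{l\in N[e]}d_l(\pi_e)\le(1+\delta)K$.

By the Mecke formula for Poisson processes,

$$p_e\ge t_e\int_0^k\exp(-\delta-B\tau)\,d\tau\ge\frac{(1-\delta)^2}{B}\,t_e\ge(1-5\delta)\frac{t_e}{K}.$$

Each of the $T$ price iterations takes $O(1)$ rounds, as do all the other steps. ∎

## V. Performance Analysis

We can now state the main result.

*Theorem 8:* Let $0<\varepsilon\le1/2$. Let $\kappa=1$ in models (a) and (b), and $\kappa=K$ in model (c). In each model there is a protocol with the following property. For all power-rate functions as in Section II and all loads with $P^*((1+\varepsilon)\kappa\vec f)<\infty$, it supports $\vec f$ with power

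$$P\le\frac1\kappa\,P^*\big((1+\varepsilon)\kappa\vec f\,\big).$$

The number of rounds is $(1/\varepsilon)^{O(\log(1/\varepsilon))}$ in model (a), $O_{A,\beta}(\varepsilon^{-1}\log(1/\varepsilon))$ in model (b), and $O(K^2\varepsilon^{-5}\log2K)$ in model (c).

*Proof:* Propositions 5–7 give (3). Since $G(\vec t)$ is finite, every $t_e$ is positive. Set $R_e=\gamma f_e/t_e$. Then $p_eR_e\ge(1-11\delta)(1+\varepsilon)f_e>f_e$. By (2),

$$P=G(\vec t)/\gamma\le(1+5\delta)G^*/\gamma\le G^*/\kappa.\qquad∎$$

Theorem 8 yields power-efficiency ratios in the sense of [1].

*Corollary 9:* Suppose that there are no peak-rate limits.

1. In the second-order model $h_e(R)=a_eR+c_eR^2$, with $a_e\ge0$ and $c_e>0$, we have $P\le(1+\varepsilon)^2\kappa\,P^*(\vec f)$.
2. Let $h_e(R)=c_e(2^{R/w_e}-1)$, and suppose that an optimal solution for $\vec f$ has $R_e/w_e\le b$ on every link. Then $P\le(1+\varepsilon)2^{\varepsilon b}P^*(\vec f)$ in models (a) and (b).

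*Proof:* Evaluate (1) for $\gamma\vec f$ at the time fractions that are optimal for $\vec f$. For the first claim, use $h_e(\gamma R)\le\gamma^2h_e(R)$. For the second, use $2^{\gamma x}-1\le\gamma2^{(\gamma-1)x}(2^x-1)$. ∎

The protocols keep no state between executions. After any change in loads, gains or topology, one new execution restores the guarantee.

## VI. Limits of Local Control

*Theorem 10:*

1. Let $h_e(R)=R^2$. On cycles with node-exclusive interference, every $r$-round protocol has worst-case ratio $P/P^*\ge1+1/(2r+4)$.
2. Let $h_e(R)=R^2$, and fix an odd $K\ge5$. In model (c), every protocol with $o(\log|E|)$ rounds has worst-case ratio at least $(K+1)/4$.
3. Let $h_e(R)=2^R-1$, with node-exclusive interference. Suppose that the protocol must also split each session between two given two-hop routes. Fix $c,\gamma\ge1$. If, for all demands, its power is at most $c$ times the jointly optimal power for $\gamma$ times the demands, then it needs $\Omega(\log|E|)$ rounds.

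The proof, in Appendix C, uses the standard method of indistinguishable neighborhoods (see, e.g., [5], [13]).

Cycles belong to both models (a) and (b). Part 1 therefore shows that the round bound for model (b) is optimal up to its logarithmic factor. Part 2 matches the ratio $(1+\varepsilon)^2K$ of Corollary 9 within a factor $4(1+\varepsilon)^2$. Part 3 shows that the assumption of given routes cannot be removed from Theorem 8.

## VII. Conclusion

For given routes and bounded interference degree, power control and scheduling can be completed in a number of rounds that does not grow with the network. Under node-exclusive interference or polynomial growth, the cost of this locality is no more than that of an arbitrarily small increase in load. The reason is that congestion prices can be charged locally to the power that the optimum itself must spend.

Our constants are large, and we have not evaluated the protocols by simulation. It remains open whether the round complexity in the node-exclusive model is polynomial in $1/\varepsilon$.

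## Appendix

### A. Proof of Lemma 3

We have $|z_C(m)|\le W$, so $|\alpha z_C(m)|\le1/2$ and all prices stay nonnegative. Let $\Phi(m)=\sum_Cb_C\mu_C(m)$. Lemma 1 and (5) give

$$\Phi(0)\le\frac1\delta\sum_C\omega_C\sum_{e\in C}g_e(t_e^\circ)\le\frac{G^\circ}{\delta}.$$

In each iteration, link $e$ could have chosen $t^\circ_e$. Therefore

$$G(\vec t(m))\le G^\circ+\sum_C\mu_C(m)\sum_{e\in C}\big(t_e^\circ-t_e(m)\big)\le G^\circ-\sum_Cb_C\mu_C(m)z_C(m).$$

The last sum equals $(\Phi(m+1)-\Phi(m))/\alpha$. Average over $m$, and use convexity and $\alpha T=\lambda/\delta$. We get

$$G(\bar t)+\frac\delta\lambda\Phi(T)\le G^\circ+\frac\delta\lambda\Phi(0)\le(1+\delta)G^\circ.$$

This proves the first claim. It also shows that $\Phi(T)\le2k\lambda G^\circ$.

If $\mu_C(m)\ge\pi_C$, then every link of $C$ faces a price of at least $\pi_C$, and so $z_C(m)\le0$. This has two consequences. First, $\mu_C(m)\le2\pi_C$ for all $m$. Second, a constraint with $\pi_C=0$ is never overloaded.

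If $C$ is overloaded, the average of $z_C(m)$ exceeds $2\delta$. Since $\ln(1+\alpha z)\ge\alpha z-\alpha^2W^2=\alpha(z-\delta)$ for $|z|\le W$, we obtain

$$\mu_C(T)\ge\omega_C\pi_C\exp(\alpha\delta T)=\omega_C\pi_C\exp(\lambda).$$

Comparing with $\mu_C(T)\le2\pi_C$ proves the second claim. Multiplying by $b_C$, summing, and using the bound on $\Phi(T)$ proves the third. ∎

### B. Proof of Lemma 4

A node *misses* a color if none of its edges has that color. Every node misses at least $\delta N$ colors at all times. Set

$$q=N^{-2},\qquad J=1+\lceil\log_2k\rceil,\qquad\sigma=(q/64)^J,$$

$$S=J\big\lceil\sigma^{-1}\ln(2k^2N^{2k})\big\rceil,\qquad\eta=\frac{\delta^2}{4SN^2},\qquad L=2\big\lceil\eta^{-1}\ln(2/\eta)\big\rceil .$$

*The procedure.* Perform $S$ *sweeps*. A sweep consists of one exchange step for each pair of colors, in a fixed order, followed by one coloring step.

- *Exchange step for $\{a,b\}$.* Discard each edge colored $a$ or $b$ independently with probability $\eta$. The remaining edges of these two colors form paths and cycles. Discard every such component with more than $L$ edges. Each other component, independently with probability $q$, swaps $a$ and $b$.
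- *Coloring step.* Each uncolored edge whose ends miss a common color volunteers with probability $q$. A volunteer takes such a color if no adjacent edge volunteers.

At the end, discard every uncolored component with more than $k$ nodes.

The first two properties hold by construction. The number of rounds is $O(SN^2L+k)=N^{O(\log k)}$. It remains to bound the probability that an edge is discarded.

*Claim.* Let $Y$ be a tree of $k$ uncolored edges. From any state at the start of a sweep, some edge of $Y$ is colored within $J$ sweeps with probability at least $\sigma$.

A *witness of length $s$* is a pair of nodes at distance $s\ge1$ in $Y$ that miss a common color. Since $(k+1)\delta N>N$, there is a witness of length at most $k$.

Suppose that $v,w$ form a witness of length $s\ge2$ for color $a$. Let $z$ be an interior node of their path, at distance at most $\lceil s/2\rceil$ from both. Let $b$ be a color missed by $z$. Consider the following event in the next sweep:

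- no edge at $v$, $w$ or $z$ volunteers;
- no component containing one of these nodes swaps, with one exception: if $b\ne a$ and $z$ has an edge colored $a$ after the discards of step $\{a,b\}$, then its component swaps in that step.

Discards never make a missed color unavailable. So in the exceptional step $z$ still misses $b$, and it is one end of its path. The nodes $v$ and $w$ still miss $a$, so either of them can lie on that path only as its other end. At least one of them is therefore unaffected. Whether or not the exception occurs, the sweep ends with $z$ and one of $v,w$ both missing $a$. They form a witness of length at most $\lceil s/2\rceil$.

If $s=1$, consider instead the event that no component at $v$ or $w$ swaps, and that the tree edge $vw$ is the only volunteer at these two nodes. Then $vw$ is colored.

Each of these events prescribes at most one success and at most $3\binom N2+3N\le3N^2$ failures of fresh coins of bias $q$. Its probability is therefore at least $q(1-q)^{3/q}\ge q/64$. A sequence of at most $J$ such events colors an edge of $Y$. This proves the claim.

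*Discards at the end.* Suppose that an edge lies in a final uncolored component with more than $k$ nodes. Then it lies in a tree of $k$ edges that were uncolored throughout. At most $N^{2k}$ trees of $k$ edges contain a given edge, since each is traced by a walk of $2k$ steps from a fixed end of that edge. By the claim, the probability of this case is at most

$$N^{2k}(1-\sigma)^{S/J}\le\delta^2/2.$$

*Discards in exchange steps.* In one step, an edge is discarded directly with probability at most $\eta$. For it to lie in a component of more than $L$ edges, the next $L/2$ edges on one of its sides must all survive. This has probability at most $2(1-\eta)^{L/2}\le\eta$. There are at most $SN^2$ exchange steps, so the total probability is at most $2\eta SN^2=\delta^2/2$. ∎

### C. Proof of Theorem 10

Assign identifiers by a uniformly random permutation. In networks of equal size, links with isomorphic neighborhoods of radius $r+1$ then have identically distributed outputs. A lower bound on the expected power holds for at least one assignment.

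In Parts 1 and 2 all loads equal 1, so link $e$ uses power $R_e\ge1/p_e$. By convexity, its expected power is at least $1/\bar p_e$, where $\bar p_e$ is the average of $p_e$ over the identifiers.

*Part 1.* Let $n=2r+5$. Compare two disjoint directed cycles of length $n$ with one directed cycle of length $2n$. All links in the two networks have the same value $\bar p_e$. Since $n$ is odd, the first network forces $\bar p_e\le(n-1)/(2n)$. In the second network, the optimum gives each link half of the slots. The ratio there is at least $n/(n-1)$.

*Part 2.* Write $K=2d-1$. Take a $d$-regular graph on $n$ vertices with girth $\Omega(\log n)$ [19], and orient its edges arbitrarily. Fix an integer $m\ge2$, and give each edge $xy$ a shift $s_{xy}\in\mathbb Z_m$.

Create a link $(xy,a)$ for each edge $xy$ and each $a\in\mathbb Z_m$. This link assigns label $a$ to $x$ and label $a+s_{xy}$ to $y$. Two links conflict if they assign different labels to a common vertex. The links over one edge form a clique, and each neighborhood lies over at most $2d-1$ edges. So the interference degree is at most $K$. The number of links is $|E|=mnd/2$.

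Choose the shifts independently and uniformly at random. The probability that some labeling is consistent with some set of $j$ edges is at most $m^n2^{nd/2}m^{-j}$. Hence, for some choice of shifts, every independent set has at most $(1+\zeta)n$ links, where $\zeta=d/(2\log_2m)$. In that instance, $\sum_e\bar p_e\le(1+\zeta)n$.

For $r=o(\log n)$ and large $n$, the neighborhood seen by a link lies over a tree. On a tree, all shifts can be removed by renaming the labels at each vertex. The same bound on $\sum_e\bar p_e$ therefore holds in the instance with all shifts zero. By convexity, the expected power in that instance is at least $|E|^2/((1+\zeta)n)$.

With zero shifts, the links with a given $a$ form an independent set, so $P^*\le m|E|$. The ratio is thus at least $d/(2(1+\zeta))$. Letting $m$ grow gives $d/2=(K+1)/4$.

*Part 3.* Fix an integer $d>2\gamma$. Take a complete rooted tree of depth $r+3$ whose internal vertices have degree $d$. Its $n=d^{O(r+1)}$ vertices serve as relays. For each tree edge $xy$, add a private source and a private destination with demand $\phi$. This session may be relayed through $x$ or through $y$.

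A centralized solution sends each session through the child vertex of its edge, and alternates the two hops. It carries demands $\gamma\phi$ with power at most $n(2^{2\gamma\phi}-1)$.

For a session at the root, the two routes have isomorphic neighborhoods. Each route therefore carries at least $\phi/2$ in expectation. So, for some identifiers, the incoming and outgoing loads of the root total at least $d\phi$. At most one link of the root is active at a time. By convexity, these links use power at least $2^{d\phi}-1$.

For large $\phi$, this exceeds $cn(2^{2\gamma\phi}-1)$. Every $r$-round protocol thus fails on a network with $d^{O(r+1)}$ links. ∎

## References

[1] L. Lin, X. Lin, and N. B. Shroff, "Low-complexity and distributed energy minimization in multi-hop wireless networks," *IEEE/ACM Trans. Networking*, 2010.

[2] R. L. Cruz and A. V. Santhanam, "Optimal routing, link scheduling and power control in multi-hop wireless networks," in *Proc. IEEE INFOCOM*, 2003.

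[3] M. J. Neely, "Energy optimal control for time varying wireless networks," *IEEE Trans. Information Theory*, 2006.

[4] R. Bhatia and M. Kodialam, "On power efficient communication over multi-hop wireless networks: Joint routing, scheduling and power control," in *Proc. IEEE INFOCOM*, 2004.

[5] F. Kuhn, T. Moscibroda, and R. Wattenhofer, "Local computation: Lower and upper bounds," *J. ACM*, 2016.

[6] P. Chaporkar, K. Kar, and S. Sarkar, "Throughput guarantees through maximal scheduling in wireless networks," in *Proc. Allerton Conference*, 2005.

[7] S. Sanghavi, L. Bui, and R. Srikant, "Distributed link scheduling with constant overhead," in *Proc. ACM SIGMETRICS*, 2007.

[8] L. Jiang and J. Walrand, "A distributed CSMA algorithm for throughput and utility maximization in wireless networks," *IEEE/ACM Trans. Networking*, 2010.

[9] J. Marašević, C. Stein, and G. Zussman, "A fast distributed stateless algorithm for α-fair packing problems," arXiv:1502.03372.

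[10] J. Diakonikolas, M. Fazel, and L. Orecchia, "Fair packing and covering on a relative scale," arXiv:1808.02517.

[11] M. Dinitz and Y. Nazari, "Distributed distance-bounded network design through distributed convex programming," arXiv:1703.07417.

[12] A. Balliu, F. Kuhn, and D. Olivetti, "Improved distributed fractional coloring algorithms," arXiv:2112.04405.

[13] S. Khoury, M. Purohit, A. Schild, and J. Wang, "On the randomized locality of matching problems in regular graphs," arXiv:2510.19151.

[14] S. Arora, E. Hazan, and S. Kale, "The multiplicative weights update method: A meta-algorithm and applications," *Theory of Computing*, 2012.

[15] P. Sanders and D. Steurer, "An asymptotic approximation scheme for multigraph edge coloring," *ACM Trans. Algorithms*, 2008.

[16] H.-H. Su and H. T. Vu, "Towards the locality of Vizing's theorem," in *Proc. ACM STOC*, 2019.

[17] J. Edmonds, "Maximum matching and a polyhedron with 0,1-vertices," *J. Res. National Bureau of Standards B*, 1965.

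[18] N. Linial and M. Saks, "Low diameter graph decompositions," *Combinatorica*, 1993.

[19] P. Erdős and H. Sachs, "Reguläre Graphen gegebener Taillenweite mit minimaler Knotenzahl," *Wiss. Z. Martin-Luther-Univ. Halle-Wittenberg*, 1963.
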